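\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\OL}{\mathcal O_{L}}
\newcommand{\OP}{\mathcal O_{\mathbb P}}
\newcommand{\Os}{\mathcal O^{\sharp}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}

\begin{document}
\title{Optimal Rates for the Amplitude and the Path of a Multifractional Brownian Motion Hidden by a Smooth Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The process $Y(t)=\Phi(\theta(t)B_{H(t)}(t))$ is observed at $N$ equidistant times. The increasing link $\Phi$, the positive amplitude $\theta\in C^p$ and the Hurst function $H\in C^p$, $p\ge2$, are unknown. We prove a local minimax lower bound for estimating $\theta(t_0)$ whose exponent is random: it equals $\frac12-\frac{\max(\tau^*,1/2)}{2p+1}$. Here $\tau^*$ is the least $\tau$ such that every level between $Y(0)$ and $Y(t_0)$ is visited at a time when $H\le\tau$. For the value of the hidden process at a dyadic time, the exponent is $\frac12-\frac{\tau^*}{2p+1}$. The bounds hold for $C^2$ links and for smoother ones, and they are attained up to a factor $N^\eps$ when the link is smooth enough. For links in a finite-dimensional analytic family we obtain the exact minimax rates, including the logarithms.\\
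\textbf{Keywords:} multifractional process; unknown link; minimax lower bound; van Trees inequality; Faber--Schauder coefficients
\end{abstract}

\section{Introduction}
A multifractional Brownian motion (mBm) is a Gaussian process whose roughness varies with time. In applications such as volatility modelling, it is seen only through a nonlinear function. Jin, Peng and Schellhorn (2015) therefore studied the model
\begin{equation}\label{model}
Y(t)=\Phi(X(t)),\qquad X(t)=\theta(t)B(t,H(t)),\qquad t\in[0,1],
\end{equation}
with unknown $C^2$ functions $\Phi$, $\theta$ and $H$. Here
$$
B(t,z)=\int_\R\frac{e^{it\xi}-1}{|\xi|^{z+1/2}}\dd\widetilde W(\xi)
$$
is the harmonizable fractional field, and $B_{H(t)}(t)=B(t,H(t))$ is the mBm. The field is centered and Gaussian, and for a smooth positive function $\mathsf c$ on $(0,2)$,
\begin{equation}\label{cov}
\E B(s,z)B(t,z')=\mathsf c(z+z')\big(s^{z+z'}+t^{z+z'}-|t-s|^{z+z'}\big).
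\end{equation}

Jin et al.\ estimate $H(t_0)$ without knowing $\Phi$ or $\theta$. As an application (their Proposition 4.1), they estimate $\theta(t_0)^2$ consistently when $\Phi$ is the identity, with no rate. Related work also concentrates on $H$. See Bardet and Surgailis (2013), Shen and Hsing (2020) and Mies and Wilkens (2025) for directly observed processes, and Peng and Zhao (2017) and Han and Schied (2025) for transformed ones.

We ask how far that application can be taken: how well can $\theta$, and the hidden process itself, be recovered in the full model (\ref{model})? We find that an unknown link can cost a power of the sample size. The power depends on how rough the path is when it visits each level, and so it changes from one realization to another.

\subsection{Statistical setting}
We observe $\bY=(Y(t_i))_{1\le i\le N}$, where $N=2^n$ and $t_i=i/N$. A constant factor can be moved between $\Phi$ and $\theta$, and $\Phi(0)=Y(0)$ is deterministic. We therefore normalize by $\Phi(0)=0$, $\Phi'(0)=1$, and write
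$$
\Phi^{-1}(y)=\Psi_g(y):=\int_0^ye^{g(u)}\dd u,\qquad g(0)=0 .
$$
The $C^k$ norm is the largest uniform norm of the derivatives of orders $0,\dots,k$. Fix an integer $p\ge2$ and numbers $0<\tau_1<\tau_2<1$ and $M>0$. We always assume \textbf{(A1)}, and we combine it with one of the other two conditions.
\begin{description}
\item[(A1):] $H,\log\theta\in C^p([0,1])$, $\tau_1\le H\le\tau_2$, $\|H'\|_{C^{p-1}}\le M$ and $\|\log\theta\|_{C^p}\le M$.
\item[(A2)$_\nu$:] $g\in C^\nu(\R)$ and $\|g\|_{C^\nu}\le M$, for an integer $\nu\ge1$.
\item[(A3):] $g\in\mathcal V$ and $\|g\|_{C^6}\le M$. Here $\mathcal V\ne\{0\}$ is a known finite-dimensional space of real analytic functions that vanish at $0$ and have finite $C^6(\R)$ norm.
\end{description}
All these classes satisfy the model assumptions of Jin et al., whose smoothness corresponds to $p=2$, $\nu=1$. We fix $t_0\in(0,1)$. In statements about estimating $X(t_0)$, we take $t_0$ dyadic, so that it is an observation time for large $N$.

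\subsection{Results and methodology}
Define the rates
$$
r_N(\tau)=N^{-1/2}(N\log^2N)^{\frac{\tau}{2p+1}},\qquad \bar r_N=\Big(\frac{\log^2N}{N}\Big)^{\frac p{2p+1}},
$$
and note that $\bar r_N$ is $r_N(1/2)$ times a positive power of $\log N$. Define the random variable
\begin{equation}\label{taustar}
\tau^*=\tau^*(H,Y)=\sup_{y\text{ between }0\text{ and }Y(t_0)}\ \min\{H(t):t\in[0,1],\ Y(t)=y\}.
\end{equation}
Since $\Phi$ is increasing, $\tau^*(H,Y)=\tau^*(H,X)$. We prove the following.
\begin{itemize}
\item Under \textbf{(A2)$_\nu$}, in the local minimax sense, no estimator improves by a power of $N$ on the rate $r_N(\tau^*\vee\frac12)$ for $\theta(t_0)$, or on $r_N(\tau^*)$ for $X(t_0)$ (Theorem \ref{thm:lower}). Both rates are attained up to $N^\eps$ if $\nu$ is large enough (Theorem \ref{thm:upper}).
\item Under \textbf{(A3)} the same holds with $\min H$ in place of $\tau^*$. The exact minimax rates over the class are $r_N(\tau_2)+\bar r_N$ and $r_N(\tau_2)$. With a known link, the minimax rate for $\theta(t_0)$ is $\bar r_N$ (Theorem \ref{thm:exact}).
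\end{itemize}

Two bandwidths are used throughout:
\begin{equation}\label{bw}
h=2^{-J}\asymp(N\log^2N)^{-\frac1{2p+1}},\qquad \bar h=\Big(\frac{\log^2N}N\Big)^{\frac1{2p+1}} .
\end{equation}
Thus $r_N(\tau)\asymp N^{-1/2}h^{-\tau}$, $\bar r_N=\bar h^p$ and $h^p\log N\asymp(Nh)^{-1/2}$.

\begin{definition}
Constants $c,C>0$ do not depend on $N$, and all bounds are uniform over the parameter class in force.
\begin{description}
\item[(a)] $\OL(x)$ denotes a random variable whose $L^q$ norm is at most $C_qx$ for every $q<\infty$. The symbol $\OP$ has its usual meaning.
\item[(b)] A family of random variables is $\Os(x)$ if, for each $\eps>0$, with probability tending to one all its members are bounded by $N^\eps x$. By Markov's inequality, a family of polynomially many $\OL(x)$ variables is $\Os(x)$.
\item[(c)] A triple $(H_*,\theta_*,g_*)$ is interior if it satisfies the inequalities of the class strictly, except possibly $H_*\le\tau_2$. Neighborhoods are taken within the class, for the uniform norm.
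\end{description}
\end{definition}

The idea behind the proofs can be described in three steps.
\begin{description}
\item[Step 1:] Roughly speaking, local quadratic variations measure $\log\theta(t)-H(t)\log N-g(Y(t))$. If $g$ is changed to $g+\beta\gamma$, then smooth changes of $\theta$ and $H$ can cancel the effect at all time scales above $h$. What remains has size $\beta h^{H(t)}$, and it is present only while $Y(t)$ lies in the support of $\gamma'$. Placing that support at the worst level gives $\tau^*$.
\item[Step 2:] The cancelling changes depend on the path, so they do not define an alternative parameter. We put a prior on $(H,\theta,g)$ and bound the Fisher information of the posterior in a direction that depends on the data.
\item[Step 3:] For the upper bound, we choose the link for which the detrended squared increments of $\Psi_g(Y)$ are nearly uncorrelated with all smooth functions of $Y$.
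\end{description}

\section{Some preliminary results}
The results of this section are proved in the appendix. Write $\Delta_\ell x(t)=x(t+\ell)-2x(t)+x(t-\ell)$, and put
$$
\eta_\ell(t,z)=\ell^{-z}\Delta_\ell B(\cdot,z)(t),\qquad \Xi(t)=X(t)+\frac{\theta(t)\,\partial_zB(t,H(t))}{\log N}.
$$
The variance $\mathsf v(z)$ of $\eta_\ell(t,z)$ is a smooth positive function of $z$ alone. Since $H$ is Lipschitz, $\ell^{H(s)}\asymp\ell^{H(t)}$ whenever $|s-t|\,|\log\ell|\le C$. We use this without comment.

\begin{lemma}\label{lem:basic}
Let $\ell=|t-s|$ in (a) and (c).
\begin{description}
\item[(a)] $X(t)=\OL(1)$ and $X(t)-X(s)=\OL(\ell^{H(t)})$. If $\ell\le c$, then $\|X(t)-X(s)\|_2\ge c\ell^{H(t)}$. The H\"older norm of order $\tau_1/2$ of $X$ is $\OL(1)$.
\item[(b)] $\ell^{-H(t)}\Delta_\ell X(t)=\theta(t)\eta_\ell(t,H(t))+\OL(\ell\log(2/\ell))$.
\item[(c)] $\Xi(t)=\OL(1)$, and $\Xi(t)-\Xi(s)=\OL\big(\ell^{H(t)}\log(2N\ell)/\log N\big)$ if $\ell\ge1/N$.
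\item[(d)] For $l\in\{1,2\}$, the standard normal variables $\xi_i^{(l)}=\eta_{l/N}(t_i,H(t_i))/\sqrt{\mathsf v(H(t_i))}$ satisfy $|\E\xi_i^{(l)}\xi_k^{(l)}|\le C(1+|i-k|)^{-2}$. Hence $\sum_ia_i((\xi_i^{(l)})^2-1)=\OL\big((\sum_ia_i^2)^{1/2}\big)$ for deterministic $a_i$.
\end{description}
\end{lemma}

\subsection{The covariance of the Faber--Schauder coefficients}
For $t=k2^{-j}\in(0,1)$ with $k$ odd, let $\ell_t=2^{-j}$ and $d_t(x)=\ell_t^{-H(t)}\Delta_{\ell_t}x(t)$. Let $d_1(x)=x(1)$ and $\ell_1=1$. We regard $x\in\R^N$ as a function on the grid with $x(0)=0$, and set
$$
\|x\|_*^2=\sum_{i=1}^Nd_{t_i}(x)^2 .
$$
Let $\Sigma$ be the covariance matrix of $\bX=(X(t_i))_{1\le i\le N}$. Let $C_0$ be the space of continuous functions on $[0,1]$ that vanish at $0$.

\begin{proposition}\label{prop:riesz}
Each pair $(H_*,\theta_*)$ satisfying \textbf{(A1)} has a neighborhood on which $\Sigma$ is invertible and $x^{\top}\Sigma^{-1}x\le C\|x\|_*^2$, for all $N$ and $x\in\R^N$. Moreover, the law of $X$ has full support in $C_0$.
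\end{proposition}

\subsection{The random exponent}
\begin{lemma}\label{lem:tau}
The essential infimum of $\tau^*$ is $\min_{[0,1]}H$, and its essential supremum is $\max_{[0,t_0]}H$. Almost surely, the map $\tau^*(H,\cdot)$ on $C_0$ is upper semicontinuous at $Y$.
\end{lemma}
So $\tau^*$ is truly random unless $H$ equals its minimum on all of $[0,t_0]$.

\section{Lower bounds when $\Phi$ is unknown}
\begin{theorem}\label{thm:lower}
Assume \textbf{(A1)} and \textbf{(A2)$_\nu$} with any $\nu\ge1$. Let $\mathcal U$ be a neighborhood of an interior triple, and let $\eps>0$. For all estimators $\widehat\theta_N$ and $\widehat X_N$,
\begin{align*}
&\sup_{(H,\theta,g)\in\mathcal U}\PP\big(|\widehat\theta_N-\theta(t_0)|\ge N^{-\eps}r_N(\tau^*\vee\tfrac12)\big)\longrightarrow1,\\
&\sup_{(H,\theta,g)\in\mathcal U}\PP\big(|\widehat X_N-X(t_0)|\ge N^{-\eps}r_N(\tau^*)\big)\longrightarrow1\qquad(t_0\text{ dyadic}).
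\end{align*}
\end{theorem}

\subsection{The prior}
Let $\phi\in C^p$ be the cardinal B-spline of degree $p+1$, supported on $[0,p+2]$. Put $\phi_{jk}=\phi(2^j\cdot-k)$ for $-p-1\le k<2^j$. Choose $J_1$ with $2^{-J_1}\asymp h\log N$. Let $\chi_N=\chi((\cdot-t_0)/\bar h)$, where $\chi$ is smooth, supported in $[-1,1]$, and $\chi(0)=1$.

Given an interior triple and functions $\gamma_1,\dots,\gamma_d$ that vanish at $0$ and have finite $C^{\nu\vee2}$ norm, set
\begin{align*}
g&=g_*+\sum_{l=1}^d\beta_l\gamma_l,\qquad\qquad
\log\theta=\log\theta_*+\sum_{0\le j\le J_1}\sum_ka_{jk}\phi_{jk}+\alpha\chi_N,\\
H&=H_*-h-\frac1{\log N}\Big(\sum_{J_1<j\le J}\sum_ka_{jk}\phi_{jk}-\alpha\chi_N\Big).
\end{align*}
The coordinates of $\vartheta=(\beta,a,\alpha)$ are independent of each other and of $B$. Each has the density $\cos^2(\pi x/2)\mathbf 1_{|x|\le1}$, dilated by the factor
$$
h\ \text{ for }\beta_l,\qquad \lambda_j=c_*2^{(J-j)/2}h^p\log N\ \text{ for }a_{jk},\qquad c_*\bar h^p\ \text{ for }\alpha .
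$$
We have $\sum_{j\le J}\lambda_j2^{jp}\le Cc_*\log N$ and $\sum_{j\le J_1}\lambda_j2^{jp}\le Cc_*(\log N)^{3/2-p}$. Hence, if $c_*$ is small and $N$ is large, all these triples belong to the class. They converge uniformly to $(H_*,\theta_*,g_*)$, and $H_*-2h\le H\le H_*$.

In this section, $\PP$ is the joint law of $\vartheta$ and $B$. Let $\pi$ be the density of $\vartheta$, and $q(\vartheta,y)$ that of $(\vartheta,\bY)$. Let $Y_*$ be the process built from $B$ and $(H_*,\theta_*,g_*)$. Pointwise convergence and the H\"older bound of Lemma \ref{lem:basic}(a) give
\begin{equation}\label{conv}
\|Y-Y_*\|_\infty\xrightarrow{\ \PP\ }0 .
\end{equation}

The next lemma is a form of the van Trees argument (see Gill and Levit 1995), in which the direction may depend on the data.

\begin{lemma}\label{lem:vt}
Let $v(y)$ be a bounded measurable direction in the space of $\vartheta$, and put $S=v\cdot\nabla_\vartheta\log q$. Let $\psi(\vartheta,y)$ be $C^1$ in $\vartheta$, with $v\cdot\nabla_\vartheta\psi\ge c_1>0$ whenever $y$ lies in a Borel set $A$. Then, for each estimator $\widehat\psi$ and each $r>0$,
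$$
\PP\big(\bY\in A,\ |\widehat\psi-\psi(\vartheta,\bY)|<r\big)\le\frac r{c_1}\,\E\big(|S|\mathbf 1_A\big).
$$
The same holds if $v\cdot\nabla_\vartheta\psi\le-c_1$ on $A$.
\end{lemma}
\textbf{Proof.} Let $\varphi$ be $\psi-\widehat\psi$ truncated to $[-r,r]$. For fixed $y$, the function $q$ is $C^1$ with compact support in $\vartheta$. So $\int(v\cdot\nabla\varphi)q\dd\vartheta=-\int\varphi Sq\dd\vartheta$. Integrate over $y\in A$. $\square$

\subsection{A direction of small information}
Fix $l$, and write $\gamma=\gamma_l$ and $Z(t)=\gamma(Y(t))$. Let $\mathcal Q_jZ=\sum_kZ(k_+2^{-j})\phi_{jk}$, where $k_+=\max(k,0)$, and let $\mathcal Q_{-1}=0$. The B-splines sum to one and satisfy a refinement equation. Therefore
$$
\mathcal Q_jZ-\mathcal Q_{j-1}Z=\sum_kv_{jk}\phi_{jk}\quad\text{on }[0,1],
$$
where $v_{0k}=Z(0)$ and, for $j\ge1$, $v_{jk}$ is $Z(k_+2^{-j})$ minus a convex combination of boundedly many grid values of $Z$ at distance $O(2^{-j})$ from that point. Put $Z_1=\mathcal Q_{J_1}Z$ and $Z_2=\mathcal Q_JZ$.

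Our direction $v$ has coordinate $1$ along $\beta_l$, coordinate $v_{jk}$ along $a_{jk}$, and no other. It is a function of $\bY$. Along it,
\begin{equation}\label{speed}
v\cdot\nabla\theta(t_0)=\theta(t_0)Z_1(t_0),\qquad v\cdot\nabla\Psi_g(Y(t_0))=\int_0^{Y(t_0)}\gamma e^g .
\end{equation}

\begin{proposition}\label{prop:score}
Let $\tau\in(0,1)$, and suppose that one of the following holds.
\begin{description}
\item[(i)] $\tau\le\min H_*$ and $A=\R^N$.
\item[(ii)] The function $\gamma$ is constant on each side of a compact interval $I\not\ni0$. Finitely many disjoint closed intervals $E_k$ are given, whose interiors relative to $[0,1]$ cover $\{H_*\le\tau\}$. The set $A$ consists of the $y$ such that, for each $k$, all $y_i$ with $t_i\in E_k$ lie strictly on a prescribed side of $I$ (with $y_0=0$).
\end{description}
Then $\E(S^2\mathbf 1_A)\le Cr_N(\tau)^{-2}$. In addition, $\E(\partial_\alpha\log q)^2\le C\bar r_N^{-2}$.
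\end{proposition}
The proof is in the appendix. Since $\partial_\alpha\theta(t_0)=\theta(t_0)$, the last bound and Lemma \ref{lem:vt} give
\begin{equation}\label{known}
\PP(|\widehat\theta_N-\theta(t_0)|<r)\le Cr/\bar r_N .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:lower}.} We may assume $\eps<\tau_1$. Consider a path $y\in C_0$ with $y(t_0)\neq0$ at which $\tau^*(H_*,\cdot)$ is upper semicontinuous. By Lemma \ref{lem:tau}, almost every path of $Y_*$ is of this kind.

Put $\tau=\tau^*(H_*,y)-\eps$. The compact set $y(\{H_*\le\tau\})$ does not cover the segment from $0$ to $y(t_0)$. So it misses a nondegenerate compact interval $I$ in the interior of that segment. Choose intervals $E_k$ as in (ii) with $y(E_k)\cap I=\emptyset$, and prescribe the sides taken by $y$. Let $\gamma$ be smooth and monotone, equal to $0$ on the side of $I$ that contains $0$, and to $1$ on the other side.

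The path $y$ has an open neighborhood $O$ in which every path $y'$ has three properties: its sample lies in $A$; the value $y'(t_0)$ lies beyond $I$ by a fixed margin; and $\tau^*(H_*,y')\le\tau+2\eps$. Given $\eps'>0$, separability yields finitely many such sets $O_1,\dots,O_d$ whose union contains $Y_*$ with probability above $1-\eps'$. Denote the corresponding objects by $\gamma_l$, $A_l$ and $\tau^{(l)}$, and use the prior built on these $\gamma_l$. By (\ref{conv}), $\liminf\PP(Y\in\bigcup_lO_l)\ge1-\eps'$.

Fix $l$. On $\{Y\in O_l\}$ we have $\tau^*\le\tau^{(l)}+2\eps$, because $H\le H_*$. We also have $Z(t_0)=1$ there, and $Z_1(t_0)-Z(t_0)\to0$ in probability. Apply Lemma \ref{lem:vt} on $A_l\cap\{Z_1(t_0)\ge1/2\}$, with (\ref{speed}) and Proposition \ref{prop:score}:
$$
\PP\big(Y\in O_l,\ |\widehat\theta_N-\theta(t_0)|<N^{-\eps}r_N(\tau^*)\big)\le CN^{-\eps}\frac{r_N(\tau^{(l)}+2\eps)}{r_N(\tau^{(l)})}+o(1)\longrightarrow0 .
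$$
The same argument applies to $X(t_0)=\Psi_g(Y(t_0))$. Indeed, the second derivative in (\ref{speed}) has a fixed sign and is bounded away from zero when $Y(t_0)$ lies beyond $I$ by a fixed margin. Finally, (\ref{known}) gives $\PP(|\widehat\theta_N-\theta(t_0)|<N^{-\eps}r_N(1/2))\to0$.

Both events of the theorem thus have probability at least $1-\eps'-o(1)$ under a prior that is supported in $\mathcal U$ for large $N$. Since $\eps'$ is arbitrary, the theorem follows. $\square$

\section{Estimators that attain the bounds}
\begin{theorem}\label{thm:upper}
For each $\eps>0$ there are an integer $\nu$ and estimators $\widehat\theta_N$, $\widehat X_N$ such that, uniformly under \textbf{(A1)} and \textbf{(A2)$_\nu$},
\begin{align*}
&\PP\big(|\widehat\theta_N-\theta(t_0)|\ge N^{\eps}r_N(\tau^*\vee\tfrac12)\big)\longrightarrow0,\\
&\PP\big(|\widehat X_N-X(t_0)|\ge N^{\eps}r_N(\tau^*)\big)\longrightarrow0\qquad(t_0\text{ dyadic}).
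\end{align*}
\end{theorem}

\subsection{Estimation of the link}
Write $X_i=X(t_i)$ and $Y_i=Y(t_i)$. Let $m=Nh$ and $L=2^{\lfloor n/2\rfloor}$, and define $\kappa$ by $h=N^{-\kappa}$. Block number $b$ is $I_b=\{bm,\dots,(b+1)m-1\}$. Put $H_b=H(bh)$ and $\langle x,x'\rangle_b=m^{-1}\sum_{i\in I_b}x_ix_i'$. On each block, let $\Pi$ be the projection onto the orthogonal complement of the polynomials of degree at most $p$. The entries of $\mathrm{Id}-\Pi$ are $O(1/m)$.

Cut $[0,1]$ into $K$ equal closed intervals $D$, where $K$ is a fixed power of two, and let $H_D=\max_DH$. We write $b\in D$ if $[(b-1)h,(b+1)h]\subset D$. For a candidate $g_1$ and a test function $F$, define
\begin{gather*}
q_i^{g_1}=\big(\Delta_{1/N}\Psi_{g_1}(Y)(t_i)\big)^2,\qquad \bar q_b^{g_1}=\langle q^{g_1},1\rangle_b,\\
T_D(g_1,F)=h\sum_{b\in D}(\bar q_b^{g_1})^{-1-\kappa/2}\big\langle\Pi F(Y_{\cdot-L}),q^{g_1}\big\rangle_b,\qquad
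\mathcal T(g_1)=\max_D\sup_{\|F'\|_{C^5}\le1}|T_D(g_1,F)| .
\end{gather*}
Set $\mathcal T(g_1)=\infty$ if some $\bar q_b^{g_1}$ vanishes. The lag $L$ removes the bias that weighted quadratic variations have for small $H$ (Nourdin 2008). Mies and Wilkens (2025) also use a lag to decouple weights from increments.

Fix a sequence that is dense in the class of links for locally uniform convergence. Let $\widehat g$ be its first member at which $\mathcal T$ is within $1/N$ of its infimum over the sequence. Almost surely $\mathcal T$ is continuous at the true $g$, so $\mathcal T(\widehat g)\le\mathcal T(g)+1/N$. Put $\widehat X(t_i)=\Psi_{\widehat g}(Y_i)$ and $\widehat X_N=\widehat X(t_0)$.

The next two propositions are proved in the appendix. Both assume \textbf{(A2)$_6$}.

\begin{proposition}\label{prop:noise}
At the true link, $\mathcal T(g)=\OP(N^{-1/2})$.
\end{proposition}

\begin{proposition}\label{prop:ident}
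Let $e_0=2+10/\tau_1$. There is $c_0=c_0(p,\tau_1,\tau_2)>0$ with the following property. If $K\ge M/c_0$ and $\eps'>0$, there is a constant $C$ such that, for large $N$, with probability at least $1-\eps'$,
$$
\Lambda\rho^{e_0}\le Ch^{-H_D}\big(\mathcal T(g)+\mathcal T(g_1)\big)+C\Lambda N^{-c_0}
$$
for all $D$ and all $g_1$ satisfying \textbf{(A2)$_6$}. Here $G=g_1-g$, $\Lambda=\|G'\|_{C^5(Y(D))}$, and $\rho\in[0,1]$ is given by $\rho\Lambda=\sup_{Y(D)}|G'|$.
\end{proposition}

From now on take $g_1=\widehat g$, and write $\Lambda_D$, $\rho_D$. By the two propositions and Lemma \ref{lem:basic}(a), with probability as close to one as we wish, each interval $Y(D)$ lies in $[-C,C]$, has length at least $c$, and satisfies
\begin{equation}\label{key}
\Lambda_D\rho_D^{e_0}\le Cr_N(H_D)+C\Lambda_DN^{-c_0}.
\end{equation}

\subsection{Estimation of $\theta(t_0)$}
We smooth logarithms of quadratic variations at two lags, as Shen and Hsing (2020) do for $H$. Let $s_k=kL/N$. Let $\varpi_k$ be local polynomial weights: they vanish unless $|s_k-t_0|\le\bar h$, they are $O(L/(N\bar h))$, and $\sum_k\varpi_kP(s_k)=P(t_0)$ for polynomials $P$ of degree below $p$. For $l\in\{1,2\}$, let $Q_{k,l}$ be the mean of $(\Delta_{l/N}\widehat X(t_i))^2$ over $kL\le i<(k+1)L$. Define
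$$
W_l=\frac12\sum_k\varpi_k\log Q_{k,l},\qquad \widehat H=\frac{W_2-W_1}{\log2},\qquad
\widehat\theta_N=\frac{\exp(W_1+\widehat H\log N)}{\mathsf v\big(\tau_1\vee(\widehat H\wedge\tau_2)\big)^{1/2}} .
$$

\begin{lemma}\label{lem:theta}
Let $G=\widehat g-g$, and let $\Lambda_0$ be the supremum of $|G'|$ on $Y([t_0-2\bar h,t_0+2\bar h])$. Then
$$
\log\widehat\theta_N-\log\theta(t_0)=G(Y(t_0))+\OP(\bar r_N)+\Os(\Lambda_0h^{H(t_0)}).
$$
\end{lemma}
\textbf{Proof.} First use $X$ in place of $\widehat X$. Put $a=\log\theta+\frac12\log\mathsf v(H)$. By Lemma \ref{lem:basic}(b) and (d),
$$
\tfrac12\log Q_{k,l}=a(s_k)-H(s_k)\log(N/l)+\frac1{2L}\sum_{kL\le i<(k+1)L}\big((\xi_i^{(l)})^2-1\big)+\Os(N^{-1/2}).
$$
After weighting by $\varpi_k$, the last two terms sum to $\OP((N\bar h)^{-1/2})=\OP(\bar r_N/\log N)$. Hence
$$
\widehat H=\sum_k\varpi_kH(s_k)+\OP(\bar r_N/\log N),\qquad W_1+\widehat H\log N=\sum_k\varpi_ka(s_k)+\OP(\bar r_N).
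$$
The two sums are within $C\bar h^p$ of $H(t_0)$ and $a(t_0)$. This proves the lemma when $G=0$.

In general $\widehat X=\varphi(X)$ with $\varphi'=e^{G\circ\Phi}$. In the window we therefore have
$$
\Delta_{l/N}\widehat X(t_i)=e^{G(Y(t_0))}\big(\Delta_{l/N}X(t_i)+\Os(\Lambda_0h^{H(t_0)}N^{-H(t_0)})\big).
$$
So both $W_1$ and $W_2$ change by $G(Y(t_0))+\Os(\Lambda_0h^{H(t_0)})$. $\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:upper}.} Choose $K$ and $\nu>6$ so that $M/K$ and $5e_0/(\nu-6)$ are smaller than $\min(c_0,\eps/4)$. Work on the event where (\ref{key}) holds. Since $\|G'\|_{C^{\nu-1}}\le2M$, the Landau--Kolmogorov inequality on $Y(D)$ gives $\Lambda_D\le C(\rho_D\Lambda_D)^{1-5/(\nu-1)}$, that is, $\rho_D\ge c\Lambda_D^{5/(\nu-6)}$. Either $\Lambda_D\le1/N$, or $\rho_D^{e_0}\ge cN^{-5e_0/(\nu-6)}$ and the last term of (\ref{key}) can be absorbed. In both cases
$$
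\Lambda_D\le CN^{\eps/4}r_N(H_D).
$$

By (\ref{taustar}), each level between $0$ and $Y(t_0)$ lies in some $Y(D)$ with $H_D\le\tau^*+\eps/4$. As $G(0)=0$, we get $|G|\le CN^{\eps/2}r_N(\tau^*)$ on this segment. The claim for $X(t_0)$ follows from $\widehat X_N-X(t_0)=\int_0^{Y(t_0)}(e^{\widehat g}-e^g)$.

For large $N$, the intervals $D$ that meet the window contain $t_0$. Hence $\Lambda_0h^{H(t_0)}\le CN^{\eps/2-1/2}$, and Lemma \ref{lem:theta} gives the claim for $\theta(t_0)$. $\square$

\section{An application: exact rates for finite-dimensional links}
We call $\varrho_N$ the minimax rate for a target $\psi$ if some estimator has error $\OP(\varrho_N)$ uniformly over the class, and
$$
\lim_{c\to0}\liminf_{N\to\infty}\inf_{\widehat\psi}\sup_{(H,\theta,g)}\PP(|\widehat\psi-\psi|\ge c\varrho_N)=1 .
$$

\begin{theorem}\label{thm:exact}
Assume \textbf{(A1)}.
\begin{description}
\item[(a)] If the link is known, the minimax rate for $\theta(t_0)$ is $\bar r_N$.
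\item[(b)] Under \textbf{(A3)}, the minimax rate for $\theta(t_0)$ is $\bar r_N$ if $\tau_2\le1/2$, and $r_N(\tau_2)$ if $\tau_2>1/2$. The minimax rate for $X(t_0)$, with $t_0$ dyadic, is $r_N(\tau_2)$.
\item[(c)] Under \textbf{(A3)}, the conclusions of Theorems \ref{thm:lower} and \ref{thm:upper} hold with $\min H$ in place of $\tau^*$.
\end{description}
\end{theorem}
\textbf{Proof.} For (a) we may take $g=0$. Use (\ref{known}) with $d=0$, and Lemma \ref{lem:theta} with $\widehat g=g$.

We turn to the upper bounds in (b) and (c). By analyticity, $G\mapsto\sup_I|G'|$ is a norm on $\mathcal V$ for each nondegenerate compact interval $I$. Every subinterval of $[-C,C]$ of length at least $c$ contains one of finitely many fixed intervals. So in (\ref{key}) we have $\rho_D\ge c$ and $\|G\|_{C^6(\R)}\le C\Lambda_D$. Taking a $D$ that contains a minimizer of $H$, we obtain
$$
\|\widehat g-g\|_{C^6}=\OP\big(r_N(\tau_2\wedge(\min H+M/K))\big).
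$$
Together with Lemma \ref{lem:theta}, this gives all the upper bounds.

For the lower bounds, take $d=1$ and $\gamma\in\mathcal V\setminus\{0\}$, and use case (i) of Proposition \ref{prop:score} with $\tau=\min H_*$. The data-dependent quantities $Z_1(t_0)$ and $\int_0^{Y(t_0)}\gamma e^{g_*}$ converge in probability to $\gamma(Y_*(t_0))$ and $\int_0^{Y_*(t_0)}\gamma e^{g_*}$. These limits are almost surely nonzero, because both functions are analytic and $Y_*(t_0)$ has a density. Apply Lemma \ref{lem:vt} and (\ref{speed}) on the sets where the relevant quantity is above $c_1$ or below $-c_1$. The probability of an error smaller than $c\,r_N(\min H_*)$ is then at most $Cc/c_1$, plus a term whose upper limit in $N$ tends to zero with $c_1$. With (\ref{known}), this proves (c). The choice $H_*\equiv\tau_2$, $\theta_*\equiv1$, $g_*=0$ proves (b). $\square$

\section{Comparison to Jin et al.\ (2015) and related work}
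\begin{enumerate}
\item Take $p=2$, as in Jin et al. For the identity link and amplitudes satisfying \textbf{(A1)}, their consistency result can be improved to the rate $N^{-2/5}(\log N)^{4/5}$, and no further. If $\tau_2>1/2$, a single unknown parameter in the link lowers the minimax exponent to $1/2-\tau_2/5$. This tends to $3/10$ as $\tau_2\to1$.
\item Take $p=2$, $H(t)=0.1+0.8t$ and $t_0=0.9$, as in their simulations. The local exponent for $\theta(t_0)$ is $0.4$ for a finite-dimensional analytic link. For a general smooth link it is random, with essential bounds $0.336$ and $0.4$. This gap between the two kinds of link disappears when $H$ is constant.
\item Shen and Hsing (2020) prove minimax bounds for $H$ with a constant scale and no link. Mies and Wilkens (2025) treat a varying scale as a nuisance, for the It\^o version of mBm. Peng and Zhao (2017) and Han and Schied (2025) treat the link as a nuisance. We know of no earlier rate or lower bound for $\theta$ or $X$ in (\ref{model}) with an unknown link. The logarithms come from the near-collinearity of scale and Hurst index, analysed for fractional Brownian motion by Brouste and Fukasawa (2018).
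\item Separating a rough covariate from a smooth trend by detrending is familiar from partially linear models (Speckman 1988) and from spatial confounding (Dupont et al.\ 2022; Datta and Stein 2025). Our estimating equation uses this idea. Here, however, the covariate, the response and the noise all come from one path, whose law depends on the nuisance functions.
\item The lower bound holds for $C^2$ links, but our matching upper bound needs many derivatives. We do not know whether the bound is attained for $\nu=1$. We have not treated data consisting of wavelet coefficients.
\end{enumerate}

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:basic}}
The field $B$ is smooth in $z$ in $L^2$, uniformly in $t$. By (\ref{cov}), the process $z\mapsto\ell^{-z}(B(t+\ell,z)-B(t,z))$ has the law of $z\mapsto B(1,z)$. So the increment of $B$, and its image under $\partial_z-\log\ell$, are both $\OL(\ell^z)$.

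Freezing $\theta$ and $H$ at $t$ changes an increment of $X$ or $\Xi$ by $\OL(\ell)$. This gives (a), the H\"older bound following from Kolmogorov's criterion. It also gives (c), because $\log N+\partial_z=\log(N\ell)+(\partial_z-\log\ell)$ and $\ell^{1-\tau_2}\le C\log(2N\ell)/\log N$.

For (b), let $\Theta(t,s)=\theta(s)B(t,H(s))$. Taylor's formula in $s$ gives
$$
\Delta_\ell X(t)-\Delta_\ell\Theta(\cdot,t)(t)=\ell\big(\partial_s\Theta(t+\ell,t)-\partial_s\Theta(t-\ell,t)\big)+\OL(\ell^2)=\OL\big(\ell^{1+H(t)}\log(2/\ell)\big).
$$
The covariance in (d) is a bounded multiple of a fourth difference of $|x|^{H(t_i)+H(t_k)}$ at $x=i-k$. The last assertion follows from the equivalence of moments in the second Wiener chaos. $\square$

\subsection{Proof of Proposition \ref{prop:riesz}}
Let $\mu=(\mu_t)$ be a square summable sequence indexed by the dyadic points of $(0,1]$, with norm $|\mu|$. Put $\mathsf S\mu=\sum_t\mu_td_t(X)$. The map $x\mapsto(d_{t_i}(x))_i$ is a linear bijection of $\R^N$. For the first assertion it therefore suffices to show $\|\mathsf S\mu\|_2\ge c|\mu|$, locally uniformly in $(H,\theta)$. For $t<1$, write $\eta_t(z)=\eta_{\ell_t}(t,z)$.

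\smallskip\noindent\emph{Step 1: upper bounds.} The kernel of $\eta_t(z)$ is $e^{it\xi}\ell_t^{1/2}\psi_z(\ell_t\xi)$, where $\psi_z(\xi)=(2\cos\xi-2)|\xi|^{-z-1/2}$. It is holomorphic in the strip $0<\operatorname{Re}z<1$. Let $z$ range over a compact part of the strip, and let $w(\xi)=\min(|\xi|,1/|\xi|)^\eps$ with $\eps$ small. Both $\sum_jw(2^{-j}\xi)$ and the $2\pi$-periodization of $|\psi_z|^2/w$ are bounded. The Cauchy--Schwarz inequality over the levels $j$, followed by Parseval's identity on each level, gives $\|\sum\mu_t\eta_t(z)\|_2\le C|\mu|$. Cauchy's formula on a contour around $[\tau_1,\tau_2]$ then gives, for arbitrary $z_t,z'_t\in[\tau_1,\tau_2]$,
\begin{equation}\label{bessel}
\Big\|\sum\mu_t\eta_t(z_t)\Big\|_2\le C|\mu|,\qquad \Big\|\sum\mu_t\big(\eta_t(z_t)-\eta_t(z_t')\big)\Big\|_2\le C|\mu|\sup_t|z_t-z_t'| .
\end{equation}

\noindent\emph{Step 2: a local lower bound.} By (\ref{cov}), the cross-covariance of $B(\cdot,z)$ and $B(\cdot,1-z)$ is Brownian. (This duality appears in Dobri\'c and Ojeda 2006.) The orthogonality of the Haar functions gives $\E\eta_t(z)\eta_{t'}(1-z)=4\mathsf c(1)\mathbf 1_{t=t'}$. Step 1 at $1-z$ now yields $\|\sum\mu_t\eta_t(z)\|_2\ge c|\mu|$ for sequences indexed by $t<1$. By (\ref{bessel}), the Gram matrix $\mathsf G$ of $(\eta_t(H(t)))_{t<1}$ is bounded, and it is bounded below on sequences supported in a short enough interval.

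\smallskip\noindent\emph{Step 3: patching.} We use the IMS localization formula. Take finitely many smooth functions $\chi_k$, supported in such intervals, with $\sum\chi_k^2=1$. Then $\sum_k\chi_k\mathsf G\chi_k\ge c\,\mathrm{Id}$. The entries of $\mathsf G-\sum_k\chi_k\mathsf G\chi_k$ are
$$
\tfrac12\mathsf G_{tt'}\sum_k(\chi_k(t)-\chi_k(t'))^2=O(|\mathsf G_{tt'}|\,|t-t'|^2).
$$
Suppose $\ell_{t'}\le\ell_t$. If $|t-t'|\ge4\ell_t$, then (\ref{cov}) gives $|\mathsf G_{tt'}|\le C\ell_t^{2-H(t)}\ell_{t'}^{2-H(t')}|t-t'|^{H(t)+H(t')-4}$, so the entry is $O(\ell_t\ell_{t'})$. Otherwise it is $O(\ell_t^2|\mathsf G_{tt'}|)$. The rows of $\mathsf G$ have bounded norms and $\sum_t\ell_t^2<\infty$. The difference is therefore a Hilbert--Schmidt operator.

By Lemma \ref{lem:basic}(b), $\mathsf S$ differs from the map $\mu\mapsto\sum_{t<1}\mu_t\theta(t)\eta_t(H(t))$ by a Hilbert--Schmidt operator. So $\mathsf S^*\mathsf S$ is the sum of an invertible and a compact operator. Moreover, $\mathsf S$ is norm continuous in $(H,\theta)$, by (\ref{bessel}) and by dominated convergence for the Hilbert--Schmidt part. By the Fredholm alternative, it remains to prove that $\mathsf S$ is injective.

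\smallskip\noindent\emph{Step 4: injectivity.} Suppose $\mathsf S\mu=0$. The functional $\mu(x)=\sum\mu_td_t(x)$ is continuous on $C^2([0,1])$. The kernel of $\mathsf S\mu$ vanishes, so the entire function
$$
\zeta\longmapsto\mu\big(t\mapsto\theta(t)(\exp(ite^\zeta)-1)e^{-\zeta H(t)}\big)
$$
vanishes on $\R$, and hence everywhere. Take $\zeta=\log\xi+2\pi ik$, with $\xi>0$ and $k\in\mathbb Z$. We find that $\mu$ annihilates $\theta(t)(e^{it\xi}-1)\xi^{-H(t)}P(H(t))$ for every trigonometric polynomial $P$ of period $1$. Since $\tau_2-\tau_1<1$, such polynomials approximate $z\mapsto\xi^z$ in $C^2([\tau_1,\tau_2])$. So $\mu$ annihilates $\theta(t)(e^{it\xi}-1)$ for all $\xi>0$. It then annihilates $\theta(t)t^k$ for $k\ge1$, and therefore every $C^2$ function that vanishes at $0$.

Each Faber--Schauder function in $C_0$ is a uniform limit of such functions $x_k$ with $\int|x_k''|\le C$. These satisfy $\sum_{\ell_t=\ell}|d_t(x_k)|\le C\ell^{1-\tau_2}$. By dominated convergence, $\mu$ annihilates the Faber--Schauder functions, so $\mu=0$.

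The same argument shows that a finite signed measure $\mu$ with $\int X\dd\mu=0$ a.s.\ annihilates $C_0$. The support of a centered Gaussian law on $C_0$ is a closed subspace, namely the closure of its Cameron--Martin space. By the Hahn--Banach theorem, it is all of $C_0$. $\square$

\subsection{Proof of Lemma \ref{lem:tau}}
We may work with $X$. The intermediate value theorem gives $\min H\le\tau^*\le\max_{[0,t_0]}H$. Paths near $x(t)=t$ nearly attain the upper bound. Paths with $|x(t_0)|<1$ that go above $1$ and below $-1$ in a short interval near a minimizer of $H$ nearly attain the lower bound. Both events have positive probability by Proposition \ref{prop:riesz}.

Let $I,I'\subset(0,1]$ be disjoint compact intervals, possibly single points. Some Cameron--Martin function $k$ is positive on $I$ and negative on $I'$. Write $X=X^\perp+\xi k$, with $\xi$ Gaussian and independent of $X^\perp$. The extreme values of $X$ on $I$ increase strictly with $\xi$, and those on $I'$ decrease strictly. So the following hold almost surely: $X(t_0)\ne0$; local extrema at distinct points of $(0,1]$ have distinct nonzero values; and these values differ from $X(t_0)$ unless the point is $t_0$.

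Fix such a path, say with $X(t_0)>0$, and fix $\tau'>\tau^*$. By compactness, it suffices to find for each $u\in[0,X(t_0)]$ a neighborhood $V$ of $u$ such that
$$
V\cap[0,x(t_0)]\subset x(\{H<\tau'\})\quad\text{for all $x\in C_0$ near $X$.}
$$
This is clear if $u=X(t)$ at a point $t$ with $H(t)\le\tau^*$ that is not a local extremum.

If $u<X(t_0)$, approach $u$ by levels from above. This gives a point $t^+$ with $X(t^+)=u$ and $H(t^+)\le\tau^*$ that is not a local maximum. If $u>0$, we get in the same way a point $t^-$ that is not a local minimum. For $0<u<X(t_0)$, one of $t^+$ and $t^-$ is not an extremum. For $u=0$, either $t^+$ is not an extremum, or $t^+=0$ and we use $x(0)=0$ and the intermediate value theorem. The case $u=X(t_0)$ is the same, with $t^-$ and $t_0$. $\square$

\subsection{Proof of Proposition \ref{prop:score}}
For a standard Gaussian vector $x$ and a $C^1$ field $u$, put $\delta(u)=x\cdot u-\operatorname{div}u$. We use the inequality (Nualart 2006, Proposition 1.3.1)
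\begin{equation}\label{skor}
\E|\delta(u)|^2\le\E|u|^2+\E\|\nabla u\|_{\mathrm{HS}}^2 .
\end{equation}
Condition on $\vartheta$. In the coordinates $\bX$, we have $\delta(u)=x^\top\Sigma^{-1}u-\operatorname{div}u$. Let $(\widetilde X,\widetilde\Xi)$ be an independent copy of $(X,\Xi)$. Then (\ref{skor}) and Proposition \ref{prop:riesz} give
\begin{equation}\label{skor2}
\E\delta(u)^2\le C\E\|u(\bX)\|_*^2+C\E\|\nabla u(\bX)\widetilde\bX\|_*^2 .
\end{equation}

\noindent\emph{Step 1: the score.} The density of $\bY$ is the $\mathcal N(0,\Sigma)$ density at $x=\Psi_g(y)$, multiplied by $\prod_ie^{g(y_i)}$. Let $f(x)=\int_0^x\gamma\circ\Phi$, so that $\partial_{\beta_l}\Psi_g(y)=f(x)$ and $Z=f'(X)$. The logarithmic derivative of the density in $\beta_l$ is $-\delta((f(x_i))_i)$.

Define matrices by $\mathsf A_{jk}\bX=\E(\partial_{a_{jk}}\bX\mid\bX)$, where the derivative is taken with $B$ fixed. Then $\partial_{a_{jk}}\Sigma=\mathsf A_{jk}\Sigma+\Sigma\mathsf A_{jk}^\top$. So the logarithmic derivative in $a_{jk}$ is $\delta(\mathsf A_{jk}x)$. Therefore
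\begin{equation}\label{score}
S=\partial_{\beta_l}\log\pi+\sum_{j,k}v_{jk}\,\partial_{a_{jk}}\log\pi+\sum_{j,k}\nabla_xv_{jk}\cdot\mathsf A_{jk}\bX+\delta(u),
\end{equation}
where $u(x)=\sum_{j,k}v_{jk}\mathsf A_{jk}x-(f(x_i))_i$.

\smallskip\noindent\emph{Step 2: localization.} In case (i), put $f(t,x)=f(x)$. In case (ii), we may assume $A\ne\emptyset$. Let $f_k$ be the affine function that equals $f$ on the side of $\Psi_g(I)$ prescribed for $E_k$. Choose smooth functions $\chi_k$, supported in $E_k$, whose sum is $1$ near $\{H_*\le\tau\}$. Put
$$
f(t,x)=f(x)+\sum_k\chi_k(t)\big(f_k(x)-f(x)\big).
$$
On the open set $A$ we have $f(t_i,x_i)=f(x_i)$ for all $i$. So the right side of (\ref{score}) is unchanged on $A$ if we replace $f(x_i)$ by $f(t_i,x_i)$, and $Z(t)$ by $\partial_xf(t,X(t))$. We make this replacement and bound the result on the whole space.

Note that $f(0,0)=0$, that $\partial_xf$ has bounded derivatives of orders $0$, $1$ and $2$, and that $Z(t)$ is a Lipschitz function of $Y(t)$ which does not depend on $\vartheta$. There is also the following alternative.
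\begin{itemize}
\item If $H_*(t)\ge\tau$, then $\ell^{H(t)}\le C\ell^\tau$ for $1/N\le\ell\le1$.
\item If $H_*(t)<\tau$, then $f(s,\cdot)$ is one and the same affine function for all $s$ within a fixed distance of $t$.
\end{itemize}
In particular, $v_{jk}=\OL(2^{-j\tau})$.

\smallskip\noindent\emph{Step 3: the first three terms.} The first term of (\ref{score}) has $L^2$ norm $O(1/h)$. So has the third, which is a sum of $O(1/h)$ terms that are $\OL(1)$.

For the second term, let $v_{jk}^\circ$ be computed with the same $B$, $\beta$ and $\alpha$, but with $a=0$. It is independent of $a$. The variables $\partial_{a_{jk}}\log\pi$ are independent and centered, with $L^2$ norm $C/\lambda_j$. Hence
$$
\Big\|\sum_{j,k}v_{jk}^\circ\,\partial_{a_{jk}}\log\pi\Big\|_2^2\le C\sum_{j\le J}2^{j(1-2\tau)}\lambda_j^{-2}\le Ch^{2\tau-1}\lambda_J^{-2}\le CNh^{2\tau}.
$$
Given $\vartheta$, we have $v_{jk}-v_{jk}^\circ=\OL(\lambda_0)$. So the rest of the second term has $L^2$ norm at most $C\sum_j2^j\lambda_0/\lambda_j\le Ch^{-3/2}$. By (\ref{bw}), $h^{-3}=o(Nh^{2\tau})$, since $p\ge2$ and $\tau<1$.

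\smallskip\noindent\emph{Step 4: the divergence.} By the definition of the prior, $\sum v_{jk}\partial_{a_{jk}}X=Z_2X-(Z_2-Z_1)\Xi$. Put $\widetilde Z=\partial_x^2f(\cdot,X)\widetilde X$, and define $\widetilde Z_1,\widetilde Z_2$ from it as before. The vectors $u(\bX)$ and $\nabla u(\bX)\widetilde\bX$ are the conditional expectations, given $(\bX,\widetilde\bX)$, of
\begin{align*}
U&=Z_2X-f(\cdot,X)-(Z_2-Z_1)\Xi,\\
\widetilde U&=(Z_2-Z)\widetilde X+\widetilde Z_2X-(Z_2-Z_1)\widetilde\Xi-(\widetilde Z_2-\widetilde Z_1)\Xi .
\end{align*}
Both vanish at $t=0$. By (\ref{skor2}) and Jensen's inequality, it suffices to bound $\E\|U\|_*^2+\E\|\widetilde U\|_*^2$.

Fix a grid point $t$, and write $\ell=\ell_t$ and $H=H(t)$. Since the B-splines sum to one, $\mathcal Q_jZ(t)-Z(t)=\OL(2^{-jH})$. For $\ell\le2^{-j}$, the difference of order $k\in\{1,2\}$ of $\mathcal Q_jZ$ at lag $\ell$ is $\OL(2^{-jH}(2^j\ell)^k)$. The same holds for $\widetilde Z$. Thus every factor in $U$ and $\widetilde U$ is $\OL(1)$ and has increments $\OL(\ell^H)$. The points with $\ell>h$ therefore contribute $O(1/h)$ in total.

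Now let $\ell\le h$. If $H_*(t)<\tau$, then $U$ is constant and $\widetilde U=0$ near $t$, so there is no contribution. Otherwise we use the product rule
\begin{equation}\label{leib}
\Delta_\ell(xx')=x\Delta_\ell x'+x'\Delta_\ell x+\sum_\pm\big(x(\cdot\pm\ell)-x\big)\big(x'(\cdot\pm\ell)-x'\big).
\end{equation}
By Taylor's formula, $\Delta_\ell f(\cdot,X)=Z\Delta_\ell X+\OL(\ell^{2H})$ and $\widetilde X\Delta_\ell Z=\widetilde Z\Delta_\ell X+\OL(\ell^{2H})$. Up to errors $\OL(\ell^{2H}+\ell^2h^{H-2})$, we obtain
\begin{align*}
\Delta_\ell U&=(Z_2-Z)\Delta_\ell X-(Z_2-Z_1)\Delta_\ell\Xi,\\
\Delta_\ell\widetilde U&=(Z_2-Z)\Delta_\ell\widetilde X+(\widetilde Z_2-\widetilde Z)\Delta_\ell X-(Z_2-Z_1)\Delta_\ell\widetilde\Xi-(\widetilde Z_2-\widetilde Z_1)\Delta_\ell\Xi .
\end{align*}
Here $Z_2-Z=\OL(h^H)$ and $Z_2-Z_1=\OL(h^H\log N)$, and likewise for $\widetilde Z$. By Lemma \ref{lem:basic}(c), both $d_t(U)$ and $d_t(\widetilde U)$ are $\OL(h^\tau\log(2N\ell)+\ell/h)$. Summing over dyadic $\ell$ gives
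$$
\E\|U\|_*^2+\E\|\widetilde U\|_*^2\le\frac Ch+C\sum_{1/N\le\ell\le h}\frac1\ell\Big(h^{2\tau}\log^2(2N\ell)+\frac{\ell^2}{h^2}\Big)\le CNh^{2\tau}.
$$
Since $Nh^{2\tau}\asymp r_N(\tau)^{-2}$, the first assertion is proved.

\smallskip\noindent\emph{Step 5: the direction $\alpha$.} We have $\partial_\alpha X=\chi_N\Xi$. As in Step 1, the likelihood score is the divergence of a linear field. So (\ref{skor2}) gives $\E(\partial_\alpha\log q)^2\le C\bar h^{-2p}+C\E\|\chi_N\Xi\|_*^2$.

A level $\ell>\bar h$ has $O(1)$ nonzero coefficients, each $\OL(1/\ell)$. A level $\ell\le\bar h$ has $O(\bar h/\ell)$ of them. By (\ref{leib}) and Lemma \ref{lem:basic}(c), each is $\OL(\log(2N\ell)/\log N+\ell/\bar h^2)$. Hence
$$
\E\|\chi_N\Xi\|_*^2\le C\big(N\bar h/\log^2N+\bar h^{-2}\big)\le C\bar h^{-2p}.\qquad\square
$$

\subsection{Proof of Proposition \ref{prop:noise}}
Let $\sigma(t)^2=\mathsf v(H(t))\theta(t)^2N^{-2H(t)}$, and let $\sigma_b^2$ be its mean over block $b$. Put $\omega_b=\sigma_b^{-\kappa}\asymp h^{-H_b}$, $e_i=\sigma(t_i)^2/\sigma_b^2$ and $\xi_i=\xi_i^{(1)}$. By Lemma \ref{lem:basic},
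\begin{equation}\label{zeta}
\zeta_i:=q_i^g/\sigma_b^2=e_i\xi_i^2+\OL(N^{-1}\log N),\qquad \langle\zeta,1\rangle_b=1+\OL(m^{-1/2}),
\end{equation}
and $e_i=1+O(h\log N)$. The $C^p$ norm of $\log\sigma$ is $O(\log N)$. Expand it to degree $p-1$, and then expand the exponential of this polynomial to degree $p$. This gives $|\Pi e|\le C(h^p\log N+(h\log N)^{p+1})\le Cm^{-1/2}$.

For $\lambda\in\R$, put $w=\omega_b\Pi\exp(\mathrm i\lambda X_{\cdot-L})$ on block $b\ge1$, and $R_b=\langle w,\zeta\rangle_b$. We claim that, for each set $\mathcal B$ of such blocks,
\begin{equation}\label{claim}
\Big\|\sum_{b\in\mathcal B}R_b\Big\|_2\le C(1+|\lambda|)^4(|\mathcal B|/m)^{1/2}.
\end{equation}
Since $|\mathcal B|\le1/h$, we may discard errors of size $(1+|\lambda|)N^{-1/2}$ in each block. So we may replace $\zeta$ by $e(\xi^2-1)+e$. Write all variables as functions of a standard Gaussian vector, with gradient $\nabla$. As $\Pi$ annihilates constants, $w_i$ and $|\nabla w_i|$ are $\OL((1+|\lambda|)^2)$.

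\smallskip\noindent\emph{The term $e(\xi^2-1)$.} We have
$$
w_i(\xi_i^2-1)=\delta(w_i\xi_i\nabla\xi_i)+\xi_i\,\nabla w_i\cdot\nabla\xi_i .
$$
The Gram matrix of the vectors $\nabla\xi_i$ has bounded norm, by Lemma \ref{lem:basic}(d). So (\ref{skor}) shows that the divergences satisfy (\ref{claim}). For $i\in I_b$ and $k\in I_b-L$, formula (\ref{cov}) and the inequality $i\ge m$ give $|\E X_k\xi_i|\le CN^{-H_b}(1+|i-k|)^{2H_b-2}$. Therefore
$$
|\nabla w_i\cdot\nabla\xi_i|\le C|\lambda|m^{-H_b}\Big(L^{2H_b-2}+\frac1m\sum_{k=1}^{2m}k^{2H_b-2}\Big)\le\frac{C|\lambda|}m,
$$
and this part can be discarded.

\smallskip\noindent\emph{The term $e$.} Let $R_b'=\langle w,e\rangle_b=\langle w,\Pi e\rangle_b=\OL((1+|\lambda|)^2m^{-1/2})$. We have $\E e^{\mathrm i\lambda(X(s)-X(t))}=\Gamma(s,t):=e^{-\lambda^2V(s,t)/2}$, where $V(s,t)=\E(X(s)-X(t))^2$.

Let $s\ge h/2$ and $t-s\ge h$. By (\ref{cov}), $V$ is a combination of $s^{2H(s)}$, $t^{2H(t)}$, and the powers of $s$, $t$ and $t-s$ with exponent $H(s)+H(t)$. The coefficients have bounded derivatives up to order two in each variable. Differentiating each term, we find for $0\le k,l\le2$
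$$
|\partial_s^k\partial_t^lV|\le Ch^{H(s)\mathbf 1_{k>0}-k}(t-s)^{H(t)\mathbf 1_{l>0}-l}.
$$
The logarithms produced by the exponents are absorbed by the unused powers. By the chain rule,
$$
|\partial_s^2\partial_t^2\Gamma|\le C(1+|\lambda|)^8h^{H(s)-2}(t-s)^{H(t)-2}.
$$
On each block, $\Pi e$ is orthogonal to affine functions. For $b'\ge b+2$, Taylor's formula in both variables then gives
$$
|\E R_b'\overline{R_{b'}'}|\le\frac{C\omega_b\omega_{b'}h^4}m\sup|\partial_s^2\partial_t^2\Gamma|\le\frac{C(1+|\lambda|)^8}m(b'-b)^{\tau_2-2}.
$$
This is summable in $b'$, which proves (\ref{claim}).

\smallskip\noindent\emph{Conclusion.} With probability tending to one, $|\langle\zeta,1\rangle_b-1|\le1/2$ for all $b$. On this event, the function $F_\lambda=e^{\mathrm i\lambda\Psi_g}$ satisfies
$$
|T_D(g,F_\lambda)|\le h\Big|\sum_{b\in D}R_b\Big|+Ch\sum_{b\in D}|\langle\zeta,1\rangle_b-1|\,|R_b| .
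$$
By (\ref{zeta}) and (\ref{claim}), the right side has mean at most $C(1+|\lambda|)^4N^{-1/2}$.

Let $\|F'\|_{C^5}\le1$; we may assume $F(0)=0$. On $[-R,R]$, the function $F\circ\Phi$ agrees with a function whose Fourier transform is at most $C_R(1+|\lambda|)^{-6}$. On the event $\|X\|_\infty\le R$ we thus have
$$
\sup_F|T_D(g,F)|\le C_R\int(1+|\lambda|)^{-6}|T_D(g,F_\lambda)|\dd\lambda=\OP(N^{-1/2}).\qquad\square
$$

\subsection{Proof of Proposition \ref{prop:ident}}
We keep the notation of the previous proof. All bounds below are uniform in $g_1$. Note that $\Lambda\le2M$.

\smallskip\noindent\emph{Step 1: expansion on a block.} Fix $b\in D$. Write $H=H_b$, $x_i=X_i-X_{bm}$, $G_b=G(Y_{bm})$, $\mu_b=(G\circ\Phi)'(X_{bm})$ and $u=\Pi G(Y_{\cdot-L})$. We have $x_i=\Os(h^H)$. Increments of $X$ over at most $L$ steps are $\Os(N^{-H/2})$, and $N^{-1/2}\le h^2N^{-c}$. Since $(\Psi_{g_1}\circ\Phi)'=e^{G\circ\Phi}$, Taylor's formula gives
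\begin{equation}\label{expand}
e^{-2G_b}q_i^{g_1}/\sigma_b^2=\zeta_i(1+2\mu_bx_i)+\Os(\Lambda h^{2H}),\qquad u=\mu_b\Pi x+\Os(\Lambda h^{2H}).
\end{equation}

Cut the block into runs of $L$ indices. By (\ref{zeta}) and Lemma \ref{lem:basic}(d), the mean of $\zeta$ over each run is $1+\Os(h)$. Over a run, $u$ oscillates by $\Os(\Lambda(N^{-H/2}+h^{1+H}))$; the second term bounds the polynomial part, as $L/m\le h$. Similarly, the product $x\,\Pi x$ oscillates by $\Os(h^{3H})$. Since $\langle u,1\rangle_b=0$, we get
$$
\langle u,\zeta\rangle_b=\Os\big(\Lambda(N^{-H/2}+h^{1+H})\big),\qquad \langle x\,\Pi x,\zeta\rangle_b=h^{2H}V_b+\Os(h^{3H}),
$$
where $V_b=h^{-2H}\langle\Pi x,\Pi x\rangle_b$. So for some $c_0=c_0(p,\tau_1,\tau_2)\in(0,\frac1{2p+1})$, with probability tending to one,
\begin{equation}\label{expand2}
\begin{aligned}
\langle u,\zeta\rangle_b&=O(\Lambda h^{2H}N^{-2c_0}),\\
\big\langle u,e^{-2G_b}q^{g_1}/\sigma_b^2\big\rangle_b&=\langle u,\zeta\rangle_b+h^{2H}\big(2\mu_b^2V_b+O(\Lambda^2N^{-2c_0})\big).
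\end{aligned}
\end{equation}

\noindent\emph{Step 2: $V_b$ is rarely small.} Over $\eps m$ steps, the increments of $x$ have $L^2$ norm at least $c(\eps h)^H$. Those of the polynomial $x-\Pi x$ have norm at most $C\eps h^H$. A small fixed $\eps$ thus gives $\E V_b\ge c$. Since $V_b$ is a nonnegative Gaussian quadratic form, $\E e^{-sV_b}\le(1+2s\E V_b)^{-1/2}$. Integrating against $s^{-3/4}\dd s$ gives $\E V_b^{-1/4}\le C$.

We now work on an event of probability at least $1-\eps'$ on which the estimates of Step 1 hold, $|\langle\zeta,1\rangle_b-1|\le1/2$ for all $b$, and both $h\sum_bV_b^{-1/4}$ and the H\"older norm of order $\tau_1/2$ of $Y$ are at most $C$.

\smallskip\noindent\emph{Step 3: testing with $G$.} Extend the restriction of $G$ to $Y(D)$ to a function $F$ with $\|F'\|_{C^5(\R)}\le C\Lambda$, using Taylor polynomials at the endpoints and a cutoff. Let $G_D$ be any value of $G$ on $Y(D)$. By (\ref{expand}), the ratio
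$$
e^{\kappa(G_D-G_b)}\big(e^{-2G_b}\bar q_b^{g_1}/\bar q_b^g\big)^{-1-\kappa/2}
$$
is $1+O(\Lambda)$, and it lies between two positive constants. Hence (\ref{expand2}) gives
$$
e^{\kappa G_D}T_D(g_1,F)-T_D(g,F)\ge h\sum_{b\in D}h^{H_b}\big(cV_bG'(Y_{bm})^2-C\Lambda^2N^{-2c_0}\big).
$$
As $M/K\le c_0$, we have $h^{H_D}\le h^{H_b}\le h^{H_D}N^{c_0}$. Therefore
\begin{equation}\label{energy}
h\sum_{b\in D}V_bG'(Y_{bm})^2\le C\Lambda h^{-H_D}\big(\mathcal T(g)+\mathcal T(g_1)\big)+C\Lambda^2N^{-c_0}.
\end{equation}

\noindent\emph{Step 4: the left side.} Since $|G''|\le\Lambda$ on $Y(D)$, we have $|G'|\ge\rho\Lambda/2$ within distance $\rho/2$ of a maximizer of $|G'|$ in $Y(D)$. By the H\"older bound, $Y$ stays there during a subinterval of $D$ of length $c\rho^{2/\tau_1}$. If this length is below $8h$, then $\rho^{e_0}\le Ch^5\le CN^{-c_0}$ and there is nothing to prove. Otherwise the subinterval contains a set $\mathcal B$ of blocks $b\in D$ with $h|\mathcal B|\ge c\rho^{2/\tau_1}$. By H\"older's inequality,
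$$
h\sum_{b\in\mathcal B}V_b\ge(h|\mathcal B|)^5\Big(h\sum_bV_b^{-1/4}\Big)^{-4}\ge c\rho^{10/\tau_1}.
$$
So the left side of (\ref{energy}) is at least $c\Lambda^2\rho^{e_0}$, which proves the proposition. $\square$

\end{document}
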